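# A Short Optimality Proof for Simultaneous Column-and-Row Generation on Linear Programs with Column-Dependent-Rows

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Muter, Birbil, and Bülbül proved that simultaneous column-and-row generation has reached an optimal solution once none of its three pricing subproblems finds a negative reduced cost. Their theorem concerns linear programs whose linking constraints come in blocks, where a missing block is redundant and a newly introduced block contains a constraint that bounds its $x$-variables by the entering $y$-variable. We state these assumptions formally, the last one for every order in which columns may enter, and give a short proof of the theorem. We select one constraint in each missing block, assign it an explicit dual value, and apply weak duality. No basis is constructed and no matrix is inverted. One argument covers problems with interaction, problems with no interaction, and mixed problems. A small variation covers disaggregated linking constraints.

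**Keywords:** linear programming; column generation; column-and-row generation; column-dependent-rows; pricing subproblem; weak duality.

---

## 1. Introduction.

Classical column generation (Dantzig and Wolfe, 1960; Gilmore and Gomory, 1961) has a very short correctness proof. If no column has a negative reduced cost, then the dual solution of the restricted problem is feasible for the full dual, and weak duality applies. This argument breaks down when new columns bring new constraints with them, because the restricted problem supplies no dual values for those constraints.

Consider the usual linearization of a product $y_ky_l$:

$$y_k+y_l-x_{kl}\le 1,\qquad y_k-x_{kl}\ge 0,\qquad y_l-x_{kl}\ge 0. \tag{1}$$

While $y_k$ is absent, so are $x_{kl}$ and these three rows. If $x_{kl}$ has cost $-t<0$, then giving the three rows zero dual values violates the dual constraint of $x_{kl}$. Giving the value $t$ to the single row $y_k-x_{kl}\ge0$ repairs the violation. This changes neither the dual objective nor the reduced cost of any variable already present. Its only other effect is to lower the reduced cost of the absent variable $y_k$ by $t$.

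Muter et al. (2013) developed a general algorithm for such problems with *column-dependent-rows* (CDR-problems). Their main result, Theorem 3.1, shows that its stopping rule is correct under three structural assumptions. The proof enlarges an optimal basis, shows that the enlarged matrix is invertible, computes its inverse, and verifies primal and dual feasibility. It then repeats the construction for all missing rows.

We show that, under their assumptions as formalized in Section 2, the one-row repair above proves the whole theorem. The only difficulty is that a row may contain many absent $y$-variables, and the pricing subproblem must have anticipated its effect on each of them. We obtain a suitable row by looking at a largest possible restricted problem from which its block is still missing.

Section 2 gives the model, the assumptions, and the earlier work. Section 3 defines the pricing subproblems and contains the complete proof. Section 4 specializes it to two applications, Section 5 treats disaggregated constraints, and Section 6 concludes.

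## 2. CDR-Problems.

The master problem is

$$\textbf{(MP)}\qquad \text{minimize } c^\top y+d^\top x\quad\text{subject to}\quad Ay\ge a,\quad Bx\ge b,\quad Cy+Dx\ge r,\quad y,x\ge0 .$$

The finite sets $K$, $N$, and $I$ index the $y$-variables, the $x$-variables, and the *linking constraints* $Cy+Dx\ge r$, respectively. The *short restricted master problem* (SRMP) retains the variables indexed by $\bar K\subseteq K$ and $\bar N\subseteq N$, all rows of $A$ and $B$, and some of the linking constraints.

Muter et al. (2013) state their assumptions mostly in words. We give them in symbols, with the same numbering. The first describes the block structure that they use in their proof.

**ASSUMPTION 2.1** *The linking constraints and the $x$-variables are partitioned into blocks $h=(I_h,N_h)$, and $D_{in}=0$ whenever $i$ and $n$ lie in different blocks. Each block has a nonempty family $\mathcal S_h$ of subsets of $K$, its minimal variable sets. A set $L\subseteq K$ **triggers** $h$ if it contains a member of $\mathcal S_h$. The SRMP contains all rows of the blocks triggered by $\bar K$, and it contains no row and no $x$-variable of any other block.*

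We call a block *present* if $\bar K$ triggers it, and *missing* otherwise. A block may have several minimal variable sets, of any sizes, and one set may serve several blocks. A block that is always present has $\mathcal S_h=\{\emptyset\}$.

**ASSUMPTION 2.2** *A feasible solution of the SRMP, padded with zeros, satisfies the rows of the missing blocks.*

For the last assumption, call $i\in I_h$ a *$k$-row over $L$* if

$$r_i=0,\qquad D_{in}<0\ \ (n\in N_h),\qquad C_{ik}>0,\qquad C_{il}=0\ \ (l\in L\setminus\{k\}). \tag{2}$$

In a restricted problem whose $y$-variables are indexed by $L\cup\{k\}$, such a row reads $C_{ik}y_k+\sum_{n\in N_h}D_{in}x_n\ge0$. This is form (2) of Muter et al. (2013). In (MP) itself, the row may contain further $y$-variables.

**ASSUMPTION 2.3** *If $L\supseteq\bar K$ does not trigger $h$ but $L\cup\{k\}$ does, then $h$ has a $k$-row over $L$.*

Muter et al. (2013) require a row of this form for every member of a minimal variable set at the moment its block is first introduced. We need it only for the member that enters last. We read their requirement as a property of the problem, valid whichever columns were generated earlier, and this is why $L$ is arbitrary. Example 3.1 shows that the theorem would be false if the requirement held only for $L=\bar K$.

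### 2.1 Illustrative Examples.

In the two-stage version of *multi-stage cutting stock* (MSCS), $y_k$ is a pattern that cuts a stock roll into intermediate rolls, and $x_n$ is a pattern that cuts an intermediate roll into finished rolls. Each intermediate roll $i$ gives a block with the single row

$$\sum_{k\in K}C_{ik}y_k-\sum_{n\in N_i}x_n\ge0,$$

where $C_{ik}\ge 0$ counts the copies of roll $i$ in pattern $k$, and $N_i$ indexes the patterns cut from roll $i$. The minimal variable sets are the singletons $\{k\}$ with $C_{ik}>0$. A missing row reads $0\ge0$, and it is a $k$-row when pattern $k$ first produces roll $i$. All three assumptions therefore hold.

In linearized *quadratic set covering* (QSC), each admissible pair $\{k,l\}$ gives a block consisting of the rows (1) and the variable $x_{kl}$, whose cost is $2f_{kl}$. Its only minimal variable set is $\{k,l\}$. We include the bounds $y\le1$ in $Ay\ge a$, which gives Assumption 2.2. The last two rows of (1) give Assumption 2.3.

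### 2.2 Related Literature.

The model, the pricing subproblems, and the theorem are due to Muter et al. (2013). So is the rule of placing positive dual values only on rows of the form (2). Among their predecessors, Zak (2002) generates rows and columns for MSCS, and Avella et al. (2007) compute the dual values of missing rows in advance for the $p$-median problem. Maher (2016) extends the framework to multiple sets of secondary variables and linking constraints, and Muter et al. (2018) approach CDR-problems through Benders decomposition. Sadykov and Vanderbeck (2013) study column-and-row generation for extended formulations.

Proving optimality by completing a restricted dual solution is not our idea. Feillet et al. (2010) use it for two applications and regard the completion as a problem-specific task. Spliet (2024) gives a simplified account of column-and-row generation that, as we recall it, takes the same viewpoint; we were unable to consult that text. Xu et al. (2026) use the same closing argument, with omitted rows whose right-hand sides are zero, for a railroad blocking model.

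This principle leaves two tasks: to find the completion, and to show that the stopping rule makes it feasible. Our contribution is Lemma 3.1, which supplies what is needed for both, for all problems satisfying Assumptions 2.1–2.3.

## 3. Proposed Optimality Proof.

The dual of (MP) is

$$\textbf{(DMP)}\qquad \text{maximize } a^\top u+b^\top v+r^\top w\quad\text{subject to}\quad A^\top u+C^\top w\le c,\quad B^\top v+D^\top w\le d,\quad u,v,w\ge0 .$$

Let $(\bar y,\bar x)$ and $(u,v,\bar w)$ be optimal primal and dual solutions of the SRMP, padded with zeros. Their objective values agree. Define

$$\tilde c=c-A^\top u-C^\top\bar w,\qquad \tilde d=d-B^\top v-D^\top\bar w .$$

These are the reduced costs obtained by ignoring the missing rows. Dual feasibility in the SRMP gives $\tilde c_k\ge0$ for $k\in\bar K$. Throughout, $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

The algorithm calls three pricing subproblems (PSPs). When one of them returns a negative value, the SRMP is enlarged and re-solved. The algorithm stops when all three return nonnegative values in succession, and hence for the same dual solution.

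### 3.1 $y$- and $x$-Pricing Subproblems.

The first two PSPs use only the present rows:

$$\zeta_y=\min\{\tilde c_k: k\notin\bar K\},\qquad \zeta_x=\min\{\tilde d_n: n\in N_h,\ h\text{ present}\}.$$

### 3.2 Row-Generating Pricing Subproblem.

Let $h$ be missing, let $k\notin\bar K$, and let $k\in S\in\mathcal S_h$. Denote by $\Delta_+(k,S,h)$ the set of $k$-rows of $h$ over $\bar K\cup S$, and put

$$P(k,S,h)=\Big\{\omega\in\mathbb R_+^{I_h}:\ \sum_{i\in I_h}D_{in}\omega_i\le\tilde d_n\ \ (n\in N_h),\quad \omega_i=0\ \ (i\notin\Delta_+(k,S,h))\Big\},$$

$$\alpha(k,S,h)=\max\Big\{\sum_{i\in I_h}C_{ik}\omega_i:\ \omega\text{ is an extreme point of }P(k,S,h)\Big\}.$$

The third PSP computes

$$\zeta_{yx}=\min_{k\notin\bar K}\Big\{\tilde c_k-\max_{\mathcal F}\sum_{(S,h)\in\mathcal F}\alpha(k,S,h)\Big\}, \tag{3}$$

where $\mathcal F$ ranges over all families, possibly empty, of pairs $(S,h)$ with $h$ missing and $k\in S\in\mathcal S_h$.

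This is problem (23)–(24) of Muter et al. (2013). Their right-hand side $d_n-\sum_m B_{mn}v_m$ equals $\tilde d_n$ because $x_n$ occurs in no present linking constraint. When one minimal variable set introduces several blocks, we list the blocks separately, as they do for MSCS.

**LEMMA 3.1** *Under Assumptions 2.1 and 2.3, every missing block $h$ has a vector $\omega\in\mathbb R_+^{I_h}$ with the following properties, where $q_{hk}=\sum_{i\in I_h}C_{ik}\omega_i$.*

a. *$\sum_{i\in I_h}D_{in}\omega_i\le\tilde d_n$ for all $n\in N_h$.*

b. *If $\omega_i>0$, then $r_i=0$ and $C_{il}=0$ for all $l\in\bar K$.*

c. *If $q_{hk}>0$, then $q_{hk}\le\alpha(k,S,h)$ for some $S$ with $k\in S\in\mathcal S_h$.*

PROOF. Let $L\supseteq\bar K$ be inclusion-maximal among the sets that do not trigger $h$. Then $L\ne K$, and adding any one index to $L$ triggers $h$. By Assumption 2.3, $h$ has a row $i$ with $r_i=0$, with $D_{in}<0$ for all $n\in N_h$, and with $C_{il}=0$ for all $l\in L$. Set

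$$\omega_i=\max\Big\{0,\ \max_{n\in N_h}\frac{\tilde d_n}{D_{in}}\Big\},\qquad \omega_j=0\quad(j\ne i). \tag{4}$$

This is the smallest nonnegative value on row $i$ alone that gives (a). Property (b) holds because $\bar K\subseteq L$.

For (c), suppose that $q_{hk}=C_{ik}\omega_i>0$. Then $C_{ik}>0$, so $k\notin L$. By maximality, some $S\in\mathcal S_h$ satisfies $k\in S\subseteq L\cup\{k\}$. Since $(\bar K\cup S)\setminus\{k\}\subseteq L$, we have $i\in\Delta_+(k,S,h)$, and hence $\omega\in P(k,S,h)$.

If $\omega$ is the midpoint of two points of $P(k,S,h)$, then both vanish outside row $i$, by nonnegativity. Both are therefore at least $\omega_i$ on row $i$, and so both equal $\omega$. Thus $\omega$ is an extreme point, and $q_{hk}\le\alpha(k,S,h)$. □

**THEOREM 3.1** (Muter et al., 2013) *Suppose that Assumptions 2.1–2.3 hold, and let $(\bar y,\bar x)$ and $(u,v,\bar w)$ be optimal primal and dual solutions of the SRMP, padded with zeros. If $\zeta_y\ge0$, $\zeta_x\ge0$, and $\zeta_{yx}\ge0$, then $(\bar y,\bar x)$ is optimal for (MP).*

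PROOF. The point $(\bar y,\bar x)$ is feasible for (MP) by Assumption 2.2. Let $w\ge0$ agree with $\bar w$ on the present blocks and with the vector of Lemma 3.1 on each missing block. By (b), $r^\top w=r^\top\bar w$, so $(u,v,w)$ has the same objective value as $(\bar y,\bar x)$. By weak duality, it suffices to show that all reduced costs under $(u,v,w)$ are nonnegative.

The reduced cost of $x_n$ is $\tilde d_n\ge\zeta_x\ge0$ if its block is present. It is nonnegative by (a) if its block is missing.

The reduced cost of $y_k$ is $\tilde c_k-\sum_{h\text{ missing}}q_{hk}$. For $k\in\bar K$, this equals $\tilde c_k\ge0$ by (b). For $k\notin\bar K$, let $\mathcal F$ contain one pair $(S,h)$ given by (c) for each $h$ with $q_{hk}>0$. Then

$$\tilde c_k-\sum_{h\text{ missing}}q_{hk}\ \ge\ \tilde c_k-\sum_{(S,h)\in\mathcal F}\alpha(k,S,h)\ \ge\ \zeta_{yx}\ \ge\ 0. \qquad\square$$

The solutions need not be basic, and Assumption 2.2 is used only at $(\bar y,\bar x)$. The hypothesis $\zeta_y\ge0$ is not used, since it follows from $\zeta_{yx}\ge0$ by taking $\mathcal F=\emptyset$. The family in the proof contains each block at most once, so it does not matter whether (3) may count a block repeatedly.

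The next example shows why we pass to a maximal set $L$.

**EXAMPLE 3.1** Minimize $y_0+y_1-x$ over nonnegative $y_0,y_1,y_2,x$ subject to $y_0\ge1$ and the block

$$y_1-x\ge0,\qquad y_1+y_2-x\ge0,$$

whose only minimal variable set is $\{1\}$. Take $\bar K=\{0\}$. Then $\tilde c_1=1$, $\tilde c_2=0$, and $\tilde d=-1$. The polyhedron for $y_1$ has extreme points $(1,0)$ and $(0,1)$, so $\alpha=1$ and all three tests pass.

An arbitrary extreme point does not certify optimality, because $(0,1)$ gives $y_2$ the reduced cost $-1$. The maximal set $L=\{0,2\}$ selects $(1,0)$, which works.

Now delete the row $y_1-x\ge0$. The condition in Assumption 2.3 still holds for $L=\bar K$, but it fails for $L=\{0,2\}$. All three tests still pass, although (MP) is unbounded along $y_2=x$.

## 4. Applications of the Proposed Proof.

In both examples, formula (4) gives the dual values that Muter et al. (2013) use in their problem-specific PSPs.

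### 4.1 Multi-Stage Cutting Stock Problem.

For a missing intermediate roll $i$, the maximal set $L$ consists of all first-stage patterns that do not produce $i$. Since $d_n=0$ and $D_{in}=-1$, formula (4) becomes

$$\omega_i=\max\Big\{0,\ \max_{n\in N_i}\sum_m B_{mn}v_m\Big\}.$$

This is the knapsack value of roll $i$ at the prices $v$ of the finished rolls. The one value serves all first-stage patterns that contain the roll.

### 4.2 Quadratic Set Covering.

For a missing pair $\{k,l\}$ with $k\notin\bar K$, take $L=K\setminus\{k\}$. The selected row is $y_k-x_{kl}\ge0$, and its dual value is $\max\{0,-2f_{kl}\}$. If $y_l$ is also absent, then (3) subtracts this amount from both $\tilde c_k$ and $\tilde c_l$. The proof shows that subtracting it from one of them is enough to certify optimality.

## 5. An Extension.

Mixed CDR-problems need no separate treatment, since the sizes of the minimal variable sets played no role above. Muter et al. (2013) also remark that their analysis holds when (2) is disaggregated. We now prove this case.

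Call $i\in I_h$ a *$(k,n)$-row over $L$* if it satisfies (2) with the condition on $D$ replaced by $D_{in}<0$ and $D_{in'}=0$ for all $n'\ne n$. Weaken Assumption 2.3 to require either a $k$-row over $L$, or a $(k,n)$-row over $L$ for every $n\in N_h$. Let $\Delta_+(k,S,h)$ contain the rows of both kinds over $\bar K\cup S$.

**PROPOSITION 5.1** *Lemma 3.1 and Theorem 3.1 remain true with these changes.*

PROOF. The theorem uses Assumption 2.3 only through the lemma, so it suffices to prove the lemma. Choose $L$ as before. If $h$ has a $k$-row over $L$ for some $k\notin L$, then the earlier proof applies unchanged.

Otherwise, there is a $(k,n)$-row $i(k,n)$ over $L$ for every $k\notin L$ and $n\in N_h$. For such a row $i$, write $t_i=\max\{0,\tilde d_n/D_{in}\}$. Fix $k_0\notin L$. Set $\omega_i=t_i$ on the rows $i(k_0,n)$, $n\in N_h$, and $\omega_i=0$ elsewhere. Properties (a) and (b) follow at once.

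Suppose that $q_{hk}>0$. Then $k\notin L$, and we choose $S\in\mathcal S_h$ with $k\in S\subseteq L\cup\{k\}$. For each $n$, keep the row $i(k_0,n)$ if its coefficient of $y_k$ is positive, and replace it by $i(k,n)$ otherwise. The resulting rows lie in $\Delta_+(k,S,h)$, and there is exactly one for each $x_n$.

Let $\omega'$ equal $t_i$ on these rows and zero elsewhere. Then $\omega'\in P(k,S,h)$. Every point of $P(k,S,h)$ that vanishes outside these rows is componentwise at least $\omega'$, so the midpoint argument shows that $\omega'$ is extreme. Each replacement exchanged a nonpositive term of $q_{hk}$ for a nonnegative one. Hence

$$q_{hk}\le\sum_{i\in I_h}C_{ik}\omega'_i\le\alpha(k,S,h). \qquad\square$$

## 6. Conclusions and Future Research.

Under Assumptions 2.1–2.3, the optimality theorem for simultaneous column-and-row generation follows from one explicit dual value per missing block and weak duality. The basis augmentation of Muter et al. (2013) remains useful for warm starting the simplex method, but the stopping rule does not depend on it.

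The proof also gives a stopping test with no maximization over extreme points. It is enough that $\zeta_x\ge0$ and that $\tilde c_k\ge\sum_{h\text{ missing}}q_{hk}$ for all $k\notin\bar K$, with the values (4). This test passes whenever the original one does. Whether it saves iterations in practice, and how best to choose among the admissible rows, are questions for computational study.

## References

Avella, P., Sassano, A., and Vasilev, I. (2007). Computational study of large-scale p-median problems. *Mathematical Programming*, 109(1):89–114.

Dantzig, G. and Wolfe, P. (1960). Decomposition principle for linear programs. *Operations Research*, 8(1):101–111.

Feillet, D., Gendreau, M., Medaglia, A. L., and Walteros, J. L. (2010). A note on branch-and-cut-and-price. *Operations Research Letters*, 38(5):346–353.

Gilmore, P. C. and Gomory, R. E. (1961). A linear programming approach to the cutting-stock problem. *Operations Research*, 9(6):849–859.

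Maher, S. J. (2016). Solving the integrated airline recovery problem using column-and-row generation. *Transportation Science*, 50(1):216–239.

Muter, İ., Birbil, Ş. İ., and Bülbül, K. (2013). Simultaneous column-and-row generation for large-scale linear programs with column-dependent-rows. *Mathematical Programming*, 142(1–2):47–82. Statement and equation numbers refer to the manuscript of November 15, 2011.

Muter, İ., Birbil, Ş. İ., and Bülbül, K. (2018). Benders decomposition and column-and-row generation for solving large-scale linear programs with column-dependent-rows. *European Journal of Operational Research*, 264(1):29–45.

Sadykov, R. and Vanderbeck, F. (2013). Column generation for extended formulations. *EURO Journal on Computational Optimization*, 1:81–115.

Spliet, R. (2024). A simple perspective on simultaneous column and row generation. *Operations Research Forum*, 5. Cited from memory.

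Xu, Y., You, Z. R., and Mo, B. (2026). A dual-guided column-generation-based matheuristic for integrated railroad blocking. arXiv:2610.41403.

Zak, E. (2002). Row and column generation technique for a multistage cutting stock problem. *Computers & Operations Research*, 29(9):1143–1156.
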